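# Classification without Labels: What Pass Rates Reveal in Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

In Penn and Patty's model of classification, individuals respond to a rule by complying, cheating, or doing nothing. The designer never observes these behaviors but is assumed to know the distribution of signals that each one generates. We remove that knowledge and let the designer observe only whether each individual passes.

Suppose that individuals best respond, that the number of behaviors is fixed, and that the cost structure is known, with a cost density that is analytic and not symmetric about zero. Take any class of signal distributions, any linear objective, and any quota. We prove that a near-optimal rule can be learned from polynomially many pass/fail outcomes if and only if it can be learned from labeled data with polynomial statistical query complexity. In particular, exponential families with bounded parameters and second moments can be learned with no labels, at a cost polynomial in the dimension. When costs are unknown but the population is responsive, the method reduces the problem to a list of rules whose length does not depend on the dimension. Lower bounds show that labels cannot always be removed and that the exponent in this last reduction is asymptotically sharp.

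## 1 Introduction

A regulator knows how many firms passed its inspection, but rarely knows how many obeyed the law. A school knows its pass rate, but not how many students cheated. When a classifier is meant to detect a hidden action, the labels needed to train it are the very thing the designer cannot see.

Penn and Patty (2025, 2026) characterize optimal classification in this setting. Each behavior generates a distribution of signals, and the rule determines how common each behavior is. They show that optimal rules have few cutpoints and may reward low signals. Their designer knows the signal distribution of every behavior. Without that knowledge, the designer cannot locate the cutpoints. With many features, the designer cannot even tell which score to cut.

We show that incentives can supply the missing information. Individuals know their own chances of passing, and their choices transmit this knowledge to the aggregate pass rate. Two experiments recover it.

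The first runs a rule and then its opposite. In a fixed population the two pass rates would sum to one. In a strategic population they sum to more than one exactly when the rule distinguishes between some pair of behaviors. The second experiment dilutes a rule by rejecting some individuals at random. The way the pass rate changes with the dilution reveals the rule's entire confusion matrix.

Our benchmark is the statistical query model of Kearns (1998), in which a learner can request approximate averages over *labeled* data. The two experiments suffice to replace any such learner.

**Our contribution.** Throughout, individuals best respond and the number $N$ of behaviors is fixed.

1. *An equivalence.* With known costs and an analytic, asymmetric cost density, learning a near-optimal rule from pass rates is polynomially equivalent to learning one from labeled statistical queries (Theorem 1). No assumption is made about the signals. The asymmetry condition cannot be dropped (Proposition 1).
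2. *Evaluation without ground truth.* Under the same conditions, the equilibrium confusion matrix of any rule can be estimated from pass rates, at a cost independent of the signal space (Theorem 2).
3. *Unknown costs.* In any responsive population, a query algorithm that approximates all attainable passing probabilities can also be run without labels. The result is a short list of candidate rules (Theorem 3).
4. *Limits.* Some problems need $O(d)$ labels but exponentially many unlabeled individuals, even when signals are visible. The exponent $N^2+O(N)$ in Theorem 3 cannot be reduced below $N^2-N$ (Theorem 4).

**Relation to Strategic Classification and Performative Prediction.** Standard learning guarantees in these literatures use observed labels or losses (Hardt et al. 2016; Perdomo et al. 2020; Jagadeesan et al. 2022; Kim and Perdomo 2023). The idea that strategic responses can help a learner appears in Shavit et al. (2020) and Bechavod et al. (2021). There, incentives act as interventions on features and the outcome is observed. Here the label is never observed, and so in general neither is the designer's payoff.

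**Relation to Contract Design and Learning from Mixtures.** Zhu et al. (2023) and Bacchiocchi et al. (2024) learn contracts under hidden action. Their principal observes the outcome that determines her payoff. With a fixed number of actions, the latter paper obtains a bound polynomial in the number of outcomes. Our bounds have no direct dependence on the number of signals, which may be infinite.

Populations with different prevalences have long been used as a substitute for labels (Hui and Walter 1980; Scott et al. 2013; Lu et al. 2019). That work takes the populations as given. Our designer must create them, which requires a rule that already distinguishes the behaviors. Theorem 1 says when this circle can be broken using pass rates. Its form follows earlier characterizations, by statistical queries, of evolvability (Feldman 2008) and local privacy (Kasiviswanathan et al. 2011).

**Structure of the article.** Section 2 presents the model and Section 3 the equivalence. Sections 4 and 5 develop its two ingredients. Section 6 gives lower bounds, Section 7 an example, and Section 8 concludes. All proofs are in the appendix.

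## 2 The Model

We use the $N$-behavior model of Penn and Patty (2026), with behaviors ordered by cost and an arbitrary measurable signal space $\mathcal X$.

An individual chooses $\beta\in\{0,\dots,N-1\}$, where $N\ge2$, and pays $\kappa_\beta c$. Here
$$0=\kappa_0<\kappa_1<\dots<\kappa_{N-1}=1.$$
The private cost $c$ has distribution $F$, with a positive continuous density $f$ on $\mathbf R$. The reward for passing is normalized to one. The baseline model of Penn and Patty (2025) is the case $N=2$. Their cheating model is the case $N=3$, with cheating as the middle behavior.

Behavior $\beta$ generates a signal $s\sim G_\beta$. The designer knows only that $G=(G_0,\dots,G_{N-1})$ lies in a class $\mathcal G$. A *rule* is a measurable function $\delta:\mathcal X\to[0,1]$ giving the probability of passing. Write
$$S_\beta(\delta)=\int\delta\,dG_\beta,\qquad S(\delta)=(S_0(\delta),\dots,S_{N-1}(\delta)).$$
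We extend $S$ linearly to bounded functions. Unmarked norms are maximum norms.

### 2.1 Individual Incentives & Behavior

An individual knows $S=S(\delta)$ and maximizes $S_\beta-\kappa_\beta c$. Let $\hat S_\beta$ be the value at $\kappa_\beta$ of the least concave function lying above the points $(\kappa_j,S_j)$. For $j=1,\dots,N-1$, put
$$w_j=\kappa_j-\kappa_{j-1},\qquad c_j=\frac{\hat S_j-\hat S_{j-1}}{w_j}.$$
Then $c_1\ge\dots\ge c_{N-1}$. Almost every type chooses a vertex of this concave function, and chooses $\beta\ge j$ exactly when $c<c_j$. Thus $\Pr[\beta\ge j]=F(c_j)$, and the *pass rate* is
$$R(S)=S_0+\sum_{j=1}^{N-1}w_j\,c_j\,F(c_j).\tag{1}$$

**The Designer's Payoff.** The *confusion matrix* is the joint distribution of behavior and decision. The designer assigns a payoff in $[-1,1]$ to each of its $2N$ cells, and $U(S)$ denotes the expected payoff. Accuracy and $p$-precision are special cases. So is the *compliance objective*, $\Pr[\beta=N-1]$. We abbreviate $R(S(\delta))$ and $U(S(\delta))$ to $R(\delta)$ and $U(\delta)$.

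The cutoffs $c_j$ are bounded, and the confusion matrix depends on $S$ only through $\hat S$. Hence some $L\ge1$, depending only on $F$ and $\kappa$, satisfies
$$|R(S)-R(S')|,\ |U(S)-U(S')|\ \le\ L\|\hat S-\hat S'\|\ \le\ L\|S-S'\|.\tag{2}$$
We take $L$ large enough that the same bound holds for each cell.

Fix a quota $q\in(0,1]$, and let $U^*=\sup\{U(\delta):R(\delta)\le q\}$. A rule is *$\varepsilon$-optimal* if $R(\delta)\le q$ and $U(\delta)\ge U^*-\varepsilon$. The comparison is with all rules, so $U^*$ is the global Stackelberg value.

### 2.2 Trials & Queries

**Definition 1.** A **trial** has three steps.

1. The designer announces a rule $\delta$.
2. A new, independently drawn individual best responds, generates a signal, and is classified.
3. The designer observes whether the individual passed, and nothing else.

A *trial algorithm* chooses its trials adaptively. The quota constrains its final rule only.

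**Definition 2.** A **query** of tolerance $\tau$ submits a rule $\delta$ and receives a vector within $\tau$ of $S(\delta)$. An **$(m,\tau)$-query algorithm** makes at most $m$ such queries, adaptively, and then produces an output. It succeeds with probability $p$ if, with probability at least $p$ over its random seed, its output is correct for every sequence of valid answers.

A query reports the pass rate separately for each true behavior. Up to factors depending on $N$, this is the statistical query oracle for labeled examples $(s,\beta)$ with $\beta$ uniform. We assume without loss that a query algorithm halts with an output of the required form even when its answers are invalid. Below, $m\ge 1$ and $\varepsilon,\eta,\tau,\xi\in(0,1/2]$.

## 3 Pass Rates and Statistical Queries

**Assumption 1.** The designer knows $F$ and $\kappa$. The density $f$ is real-analytic on $\mathbf R$ and is not an even function.

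Penn and Patty also take $F$ and $\kappa$ to be known. The condition on $f$ holds for every Normal distribution with nonzero mean.

The even and odd parts of such an $f$ are analytic, integrable, and nonzero, so neither is a polynomial. Therefore $f$ has infinitely many nonzero derivatives at $0$ of each parity. Let $K$ be the smallest integer for which
$$\mathcal K=\{k:2\le k\le K,\ f^{(k-2)}(0)\ne0\}$$
contains at least $2N-1$ even and $2N-1$ odd numbers. If no derivative vanishes, then $K=4N-1$.

**Theorem 1.** *Suppose Assumption 1 holds. Fix any payoffs, any quota $q$, and any class $\mathcal G$.*

*(a) Suppose an $(m,\tau)$-query algorithm finds an $\varepsilon$-optimal rule with probability $2/3$ for every $G\in\mathcal G$. Then a trial algorithm finds a $2\varepsilon$-optimal rule with probability $1-\xi$ for every $G\in\mathcal G$, using at most*
$$C\,m\,\tau^{-N^2-O(N)}\,\varepsilon^{-2K(K+1)}\log^2(2m/\xi)$$
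*trials. The constant $C$ depends only on $F$, $\kappa$, and $q$.*

*(b) Suppose an algorithm using $n$ trials finds an $\varepsilon$-optimal rule with probability $5/6$ for every $G\in\mathcal G$. Then an $(n,1/(12Ln))$-query algorithm does so with probability $2/3$.*

The theorem applies to a multivariate version of the exponential form used by Penn and Patty.

**Corollary 1.** *Suppose Assumption 1 holds and the signal densities are*
$$g_\beta(s)=h(s)\,e^{\langle b_\beta,T(s)\rangle},$$
*where $T:\mathcal X\to\mathbf R^d$ is known and $h,b_0,\dots,b_{N-1}$ are unknown. Suppose that, for a known $B\ge1$, we have $\|b_\beta\|_2\le B$ and $\int\|T\|_2^2\,dG_\beta\le B^2$ for all $\beta$. For fixed $F,\kappa,q$ and any payoffs, an $\varepsilon$-optimal rule can be found with probability $1-\xi$ from $\mathrm{poly}(d,B,1/\varepsilon,\log(1/\xi))$ trials.*

A constant coordinate of $T$ absorbs the normalizing constants, so Gaussian signals with unknown means and covariances are included.

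The asymmetry in Assumption 1 is necessary.

**Proposition 1.** *Let $f$ be even, let $q=1$, and take the compliance objective. For every $\kappa$ there is a two-element class $\mathcal G$ on which one query of tolerance $1/3$ finds an optimal rule. If $\varepsilon<F(1)-F(0)$, no trial algorithm finds an $\varepsilon$-optimal rule with probability above $1/2$ for both elements.*

*Why Theorem 1 matters.* Without behavioral responses, pass rates describe a single mixture of the $G_\beta$ and generally cannot separate its components. With responses, one bit per individual is as powerful as labeled averages, up to polynomial factors. Upper and lower bounds for statistical queries both transfer to the designer's problem, although the equilibrium objective need not be concave.

## 4 Evaluating a Rule without Labels

For $t\in[0,1]$, the diluted rule $t\delta$ applies $\delta$ with probability $t$ and otherwise rejects.

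**Theorem 2.** *Suppose Assumption 1 holds. For any $G$ and any rule $\delta$, one can estimate $\hat S(\delta)$ within $\eta$, with probability $1-\xi$, using*
$$C\,\eta^{-2K(K+1)}\log(2/\xi)$$
*trials of $K$ dilutions of $\delta$. Every cell of the equilibrium confusion matrix of $\delta$ is then known within $L\eta$. The constant $C$ depends only on $F$ and $\kappa$.*

*Intuition for Theorem 2.* Dilution multiplies every cutoff by $t$. By (1), the Taylor coefficients of $R(t\delta)$ beyond the first are known multiples of the moments $\sum_jw_jc_j^k$. Sufficiently many even and odd moments determine the cutoffs. The even moments alone cannot reveal their signs, which is why symmetric costs fail.

*Why Theorem 2 matters.* The designer can measure how many people cheat under a rule, and how often they succeed, without identifying a single cheater.

## 5 Unknown Costs and Mirror Rules

Theorem 2 does not by itself answer queries. It recovers $\hat S$, and so misses the passing probability of a behavior that nobody chooses. Our second tool closes this gap and needs almost no knowledge of costs.

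In this section an individual may have an arbitrary vector of costs, one for each behavior, drawn from an unknown distribution. Ties are broken by a fixed rule. The pass rate $R(S)$ is still a convex combination of the coordinates of $S$.

**Definition 3.** For $a\in(0,1]$, a population is **$a$-responsive** if, for every $S\in[0,1]^N$,
$$R(S)+R(\mathbf 1-S)-1\ \ge\ a\Big(\max_\beta S_\beta-\min_\beta S_\beta\Big)^2.$$

**Lemma 1.** *Every population of Section 2 is $a$-responsive with $a=\frac12\min_{|c|\le1/2}f(c)$.*

Comparing $\delta$ with its mirror $1-\delta$ therefore tests whether $\delta$ treats all behaviors alike. Applied to linear combinations of rules, this comparison detects linear relations among their vectors $S$. These vectors lie in $\mathbf R^N$, so all of an algorithm's queries can be expressed through $N$ reference rules. Only $N^2$ numbers remain unknown, however many queries there are, and we try all their values on a grid. The proof must handle the fact that the queries depend on these guesses and can be nearly linearly dependent.

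Call a list of rules an *$\varepsilon$-cover* if every rule $\delta$ has a counterpart $\delta'$ on the list with $\|S(\delta)-S(\delta')\|\le\varepsilon$.

**Theorem 3.** *Suppose the designer knows $N$ and $a$, and the population is $a$-responsive. Suppose an $(m,\tau)$-query algorithm outputs at most $\ell$ rules, which form an $\varepsilon$-cover with probability $2/3$ for every $G\in\mathcal G$. Then a trial algorithm outputs, with probability $1-\xi$, a $2\varepsilon$-cover of at most $(N/(a\varepsilon))^{O(N)}$ rules. The number of trials is at most*
$$(m+\ell)\Big(\frac{3N^2}{\tau}\Big)^{N^2}\Big(\frac{N}{a\tau\varepsilon}\Big)^{O(N)}\log^2\frac{2(m+\ell)}{\xi}.$$

The proof of Corollary 1 supplies such a query algorithm for its exponential families.

*Why Theorem 3 matters.* In the model of Section 2 without a quota, (2) shows that the list contains a $2L\varepsilon$-optimal rule for every objective at once. A designer who does not know $F$ can choose among these rules by deploying each and auditing a sample of individuals. The number of audits is independent of the signal space and of $\mathcal G$.

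## 6 Limits of Learning without Labels

**Theorem 4.**

*(a) Fix any $F$ and $\kappa$ as in Section 2, let $q=1$, and take the compliance objective. There are $\varepsilon_0,C>0$ such that, for every $d\ge7$, some class on $\{-1,1\}^d$ has the following properties. With probability $2/3$, $Cd$ labeled examples of each behavior identify an optimal rule. Any trial algorithm that finds an $\varepsilon_0$-optimal rule with probability $1/2$ throughout the class needs at least $2^d/C$ trials, even if it also observes every signal.*

*(b) For every $N\ge2$ there is a $C$ such that, for every $\tau$, some class $\mathcal G$ has the following properties. An $(N,\tau)$-query algorithm determines $G$ exactly. Suppose an algorithm uses $n$ trials and outputs at most $\ell$ rules, which form a $1/20$-cover with probability $1/2$ for every $G\in\mathcal G$ and every $1/(4N^2)$-responsive population. Then*
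$$n+\ell\ge\tau^{-N(N-1)}/C.$$

*Why Theorem 4 matters.* Part (a) shows that the obstacle is not only the one-bit feedback. Until a rule distinguishes the behaviors, individuals have almost no reason to change what they do, and their signals reveal little. Part (b) shows that the search over roughly $N^2$ unknown numbers is unavoidable in the setting of Theorem 3. It uses unknown, multidimensional costs, so it does not show that the exponents in Theorem 1 are optimal.

## 7 An Illustrative Example

Take the first example of Penn and Patty. Signals are $\mathrm{Normal}(\beta,1)$ for $\beta\in\{0,1\}$. In units of the reward, $F(c)=\Phi(8c-1)$, where $\Phi$ is the standard Normal distribution function. A designer who knows only $F$ tries the rule $\delta=\mathbf 1\{s\ge1/2\}$.

The rule passes 68.4% of individuals, and its mirror passes 69.1%. With $\Delta=S_1-S_0$, equation (1) shows that the excess over 100% is $\Delta\,(F(\Delta)-F(-\Delta))$. This gives $|\Delta|\approx0.383$ and leaves two explanations.

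| | $(S_0,S_1)$ | Compliance | $R(\delta)$ | $R(1-\delta)$ | $R(\delta/2)$ |
|---|---|---|---|---|---|
| Rule favors compliers | $(0.309,\,0.691)$ | 98% | 68.4% | 69.1% | 28.9% |
| Rule favors noncompliers | $(0.684,\,0.301)$ | $\approx$ 0% | 68.4% | 69.1% | 34.1% |

The same two pass rates are consistent with almost everyone complying and with almost nobody complying. One dilution separates the cases.

## 8 Conclusion

When the label is a choice, a rule's pass rate carries information about its errors. With a fixed number of behaviors and known, analytic, asymmetric costs, this information is polynomially equivalent to labeled statistical queries for the purpose of finding an optimal rule.

These results concern what can be learned in principle. The exponents are large, individuals must respond accurately to small incentives, and we do not count the losses incurred during trials. How much survives when individuals misperceive their chances is open. So is the question of which signal classes can be learned at a cost polynomial in the number of behaviors.

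## References

Awerbuch, B., and R. Kleinberg. 2008. "Online Linear Optimization and Adaptive Routing." *Journal of Computer and System Sciences* 74.

Bacchiocchi, F., M. Castiglioni, A. Marchesi, and N. Gatti. 2024. "Learning Optimal Contracts: How to Exploit Small Action Spaces." *ICLR*. arXiv:2309.09801.

Bechavod, Y., K. Ligett, Z. S. Wu, and J. Ziani. 2021. "Gaming Helps! Learning from Strategic Interactions in Natural Dynamics." *AISTATS*.

Ben-David, S., and E. Dichterman. 1998. "Learning with Restricted Focus of Attention." *Journal of Computer and System Sciences* 56.

Blum, A., M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. 1994. "Weakly Learning DNF and Characterizing Statistical Query Learning Using Fourier Analysis." *STOC*.

Feldman, V. 2008. "Evolvability from Learning Algorithms." *STOC*.

Feldman, V., C. Guzmán, and S. Vempala. 2017. "Statistical Query Algorithms for Mean Vector Estimation and Stochastic Convex Optimization." *SODA*.

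Hardt, M., N. Megiddo, C. Papadimitriou, and M. Wootters. 2016. "Strategic Classification." *ITCS*.

Hui, S. L., and S. D. Walter. 1980. "Estimating the Error Rates of Diagnostic Tests." *Biometrics* 36.

Jagadeesan, M., T. Zrnic, and C. Mendler-Dünner. 2022. "Regret Minimization with Performative Feedback." *ICML*.

Karlin, S., and W. J. Studden. 1966. *Tchebycheff Systems*. Interscience.

Kasiviswanathan, S., H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. 2011. "What Can We Learn Privately?" *SIAM Journal on Computing* 40.

Kearns, M. 1998. "Efficient Noise-Tolerant Learning from Statistical Queries." *Journal of the ACM* 45.

Kim, M. P., and J. C. Perdomo. 2023. "Making Decisions under Outcome Performativity." *ITCS*.

Lu, N., G. Niu, A. K. Menon, and M. Sugiyama. 2019. "On the Minimal Supervision for Training Any Binary Classifier from Only Unlabeled Data." *ICLR*.

Penn, E. M., and J. W. Patty. 2025. "Classification in Equilibrium: Structure of Optimal Decision Rules." arXiv:2511.08347.

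Penn, E. M., and J. W. Patty. 2026. "Classification in Equilibrium: Structure of Optimal Decision Rules." Revised version, arXiv:2612.00375.

Perdomo, J. C., T. Zrnic, C. Mendler-Dünner, and M. Hardt. 2020. "Performative Prediction." *ICML*.

Scott, C., G. Blanchard, and G. Handy. 2013. "Classification with Asymmetric Label Noise: Consistency and Maximal Denoising." *COLT*.

Shavit, Y., B. Edelman, and B. Axelrod. 2020. "Causal Strategic Linear Regression." *ICML*.

Zhu, B., S. Bates, Z. Yang, Y. Wang, J. Jiao, and M. I. Jordan. 2023. "The Sample Complexity of Online Contract Design." *EC*. arXiv:2211.05732.

## A Technical Appendix

An *$r$-net* of a set is a finite subset within distance $r$ of every point of the set. Constants $C$ may change from line to line.

### A.1 Simulating Queries

**Proof of Lemma 1.** Let $\sigma=\max_\beta S_\beta-\min_\beta S_\beta$. Suppose type $c$ chooses $\beta$ under $S$ and $\beta'$ under $\mathbf 1-S$. Then
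$$R(S)+R(\mathbf 1-S)-1=\mathbf E[S_\beta-S_{\beta'}].$$
Optimality of the two choices gives $S_\beta-S_{\beta'}\ge\pm c(\kappa_\beta-\kappa_{\beta'})$, so $S_\beta\ge S_{\beta'}$. The costs of any two behaviors differ by at most $|c|$, so also $S_\beta\ge\max_jS_j-|c|$ and $S_{\beta'}\le\min_jS_j+|c|$. The expectation is therefore at least
$$\int(\sigma-2|c|)_+f(c)\,dc\ \ge\ \frac{\sigma^2}{2}\min_{|c|\le1/2}f(c).\qquad\blacksquare$$

For $\theta\in(0,1]$, define $\gamma(\theta)=a\theta^2/(6N)^4$.

**Lemma 2.** *Let the population be $a$-responsive, and let $\psi:\mathcal X\to[-3N^2,3N^2]$ be measurable. There is a test using $O(\gamma(\theta)^{-2}\log(2/\xi))$ trials that, with probability $1-\xi$, accepts if $\|S(\psi)\|\le\gamma(\theta)$ and rejects if $\|S(\psi)\|>\theta$.*

We call this the *test at level $\theta$*.

*Proof.* Use the mirror rules $\delta^\pm=\frac12\pm\psi/(6N^2)$. Put
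$$x=S(\psi)/(6N^2),\qquad Z=\max_\pm\big|R(\delta^\pm)-\tfrac12\big|,$$
and let $\sigma=\max_\beta x_\beta-\min_\beta x_\beta$. The number $R(\delta^\pm)-\frac12$ is a convex combination of the coordinates of $\pm x$. Hence $Z\le\|x\|\le Z+\sigma$. Responsiveness gives $a\sigma^2\le2Z$, and so $\|x\|\le3\sqrt{Z/a}$.

It follows that $\|S(\psi)\|\le\gamma(\theta)$ implies $Z\le\gamma(\theta)$, while $\|S(\psi)\|>\theta$ implies $Z>4\gamma(\theta)$. Estimate $Z$ within $\gamma(\theta)$, using Hoeffding's inequality, and accept if the estimate is at most $2\gamma(\theta)$. $\blacksquare$

**Lemma 3.** *Let the population be $a$-responsive, and let $\mathcal A$ be a deterministic $(m,\tau)$-query algorithm. Using*
$$m\,(3N^2/\tau)^{N^2}(N/(a\tau))^{O(N)}\log(2m/\xi)$$
*trials, one can produce at most $(3N^2/\tau)^{N^2}$ complete runs of $\mathcal A$ such that, with probability $1-\xi$, some run receives only valid answers.*

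*Proof.* The determinant arguments adapt the barycentric spanners of Awerbuch and Kleinberg (2008) to vectors that we cannot observe. Set
$$\theta_1=\tau/2,\qquad\gamma_1=\gamma(\theta_1),\qquad\theta_2=\gamma_1/(4N),\qquad\gamma_2=\gamma(\theta_2).$$
Choose three grids:

- $\Lambda_1$, a $\gamma_1/(2N)$-net of $[-2N,2N]^N$;
- $\Lambda_2$, a $\gamma_2/N$-net of $[-1,1]^N$;
- $\mathcal Y$, an entrywise $\tau/(4N^2)$-net of $[0,1]^{N\times N}$, with $|\mathcal Y|\le(3N^2/\tau)^{N^2}$.

Keep a pool $\mathcal P$ of rules, initially containing only the zero rule. Each *round* has two stages.

1. Search for $\varphi_1,\dots,\varphi_N\in\mathcal P$, with repetition allowed, having the following property. For every $\delta\in\mathcal P$, some $\lambda\in\Lambda_2$ makes the test at level $\theta_2$ accept $\delta-\sum_j\lambda_j\varphi_j$.
2. For each $Y\in\mathcal Y$, run $\mathcal A$. When it queries $\delta$, search for $\lambda\in\Lambda_1$ such that the test at level $\theta_1$ accepts $\delta-\sum_j\lambda_j\varphi_j$, and answer $Y\lambda$. If there is no such $\lambda$, add $\delta$ to $\mathcal P$ and abandon the whole round.

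When a round is completed, return its runs. In Steps 1–3, suppose that every test is correct.

*Step 1: The first search succeeds.* Among the vectors in $S(\mathcal P)$, choose a basis of their span with the largest volume. By Cramer's rule, every vector in $S(\mathcal P)$ is a combination of this basis with coefficients in $[-1,1]$. Pad the corresponding rules to $N$ rules using the zero rule. Rounding the coefficients to $\Lambda_2$ leaves an error of at most $\gamma_2$, which the test accepts.

*Step 2: A completed round contains a valid run.* Take the $Y$ nearest to the matrix with columns $S(\varphi_j)$. Every answer in that run satisfies
$$\|Y\lambda-S(\delta)\|\le\theta_1+N\cdot2N\cdot\frac{\tau}{4N^2}=\tau.$$

*Step 3: Few rounds are abandoned.* Let $V$ consist of $S(\mathcal P)$ together with $\theta_2$ times each standard basis vector. Let $D$ be the largest absolute determinant of $N$ members of $V$, attained by $v_1,\dots,v_N$. Then $\theta_2^N\le D\le N^N$.

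After stage 1, every member of $V$ lies within $\theta_2$ of
$$Q=\Big\{\sum_j\lambda_jS(\varphi_j):\|\lambda\|\le1\Big\}.$$
Suppose the query $\delta$ causes the round to be abandoned, and write $S(\delta)=\sum_i\alpha_iv_i$. If every $|\alpha_i|\le2$, then $S(\delta)$ lies within $2N\theta_2=\gamma_1/2$ of $2N\cdot Q$. Rounding to $\Lambda_1$ adds at most $\gamma_1/2$, so some test would have accepted.

Hence some $|\alpha_i|>2$, and replacing $v_i$ with $S(\delta)$ more than doubles the determinant. Each abandoned round therefore doubles $D$. The number of rounds and the size of the pool are both at most $k=1+N\log_2(N/\theta_2)$.

*Step 4: Counting trials.* The number of tests is at most
$$k\big(k^{N+1}|\Lambda_2|+m|\mathcal Y||\Lambda_1|\big)\le m\,(3N^2/\tau)^{N^2}(N/(a\tau))^{O(N)}.$$
Stop if this budget is exceeded or stage 1 fails. Give each test an error probability of $\xi$ divided by the budget. Each test uses new individuals, so a union bound applies despite the adaptivity. Since $1/\gamma_1$ and $1/\gamma_2$ are $(N/(a\tau))^{O(1)}$, Lemma 2 gives the stated count. $\blacksquare$

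### A.2 Proof of Theorem 2

Constants in this subsection depend only on $F$ and $\kappa$. Let $w=\min_jw_j$ and $W=1/w$, so that every cutoff lies in $[-W,W]$. Put $\mu_k(S)=\sum_jw_jc_j^k$.

*Step 1: Expanding the pass rate.* The cutoffs of $tS$ are $tc_j$. By (1) and Taylor's theorem, uniformly over $S\in[0,1]^N$ and $t\in[0,1]$,
$$\Big|R(tS)-\sum_{k=1}^Kp_k(S)\,t^k\Big|\le Ct^{K+1},\tag{3}$$
where
$$p_1=S_0+F(0)\mu_1,\qquad p_k=\frac{f^{(k-2)}(0)}{(k-1)!}\,\mu_k\quad(k\ge2).$$

*Step 2: The coefficients determine $\hat S$ stably.* Let $S,S'\in[0,1]^N$ and $e=\max_{k\le K}|p_k(S)-p_k(S')|$. We claim that
$$\|\hat S-\hat S'\|\le Ce^{1/K}.\tag{4}$$
The proof uses the sign-matching method for Chebyshev systems (Karlin and Studden 1966).

Let $\rho=\max_j|c_j-c_j'|$. We first show that $\rho^K\le Ce$, and may assume $\rho>0$. Define
$$H(x)=\sum_jw_j\mathbf 1\{c_j>x\}-\sum_jw_j\mathbf 1\{c'_j>x\}.$$
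This step function vanishes outside $[-W,W]$ and has at most $2N-2$ jumps. If $c_j'\le x<c_j$, the first sum is at least $\kappa_j$ and the second is at most $\kappa_{j-1}$. By this and the symmetric case, $|H|\ge w$ on some interval of length $\rho$.

For $x>0$, put $H_\pm(x)=H(x)\pm H(-x)$. Then
$$\mu_k(S)-\mu_k(S')=k\int_{\mathbf R}x^{k-1}H(x)\,dx=k\int_0^Wx^{k-1}H_\pm(x)\,dx,\tag{5}$$
with the plus sign for odd $k$ and the minus sign for even $k$.

At least half of the interval just found lies on one side of zero. The jumps of $H_+$ and $H_-$ lie in a common set of at most $2N-2$ points. So there is an interval $I\subset(0,W]$, of length at least $\rho/(4N)$, on which both functions are constant and one has modulus at least $w$. Call that function $H_*$.

Choose $0<x_1<\dots<x_r$, with $0\le r\le2N-2$, so that $H_*$ weakly alternates in sign on the intervals they determine. Choose $r+1$ members of $\mathcal K$ of the parity corresponding to $H_*$. Some nonzero polynomial $P(x)=\sum_k\alpha_kx^{k-1}$, using only these $k$, vanishes at $x_1,\dots,x_r$.

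By Descartes' rule of signs, $P$ has at most $r$ positive roots, counted with multiplicity. It therefore changes sign on $(0,\infty)$ exactly at the $x_i$. Normalize it so that $PH_*\ge0$ and $\max_k|\alpha_k|=1$. By (5),
$$w\int_I|P|\ \le\ \int_0^WPH_*\ \le\ Ce.$$

Let $x_0\in[0,W]$ be the left endpoint of $I$. Some Taylor coefficient of $P$ at $x_0$ has modulus at least $1/C$. The polynomial $y\mapsto P(x_0+|I|y)$ has degree at most $K-1$, so it has a coefficient of modulus at least $|I|^{K-1}/C$. Equivalence of norms on such polynomials gives $\int_I|P|\ge|I|^K/C$. This proves $\rho^K\le Ce$.

Finally, the formula for $p_1$ gives $|S_0-S_0'|\le e+\rho$. Since $\hat S_j=S_0+\sum_{i\le j}w_ic_i$ and $e$ is bounded, (4) follows.

*Step 3: Estimation.* Let $S=S(\delta)$, and fix $t\in(0,1/K]$. For $i=1,\dots,K$, estimate $R(itS)$ within $t^{K+1}$. With probability $1-\xi$, this is achieved by $Ct^{-2(K+1)}\log(2/\xi)$ trials.

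From a $t^{K+1}/L$-net of $[0,1]^N$, select any $z$ for which every $R(itz)$ is within $2t^{K+1}$ of the corresponding estimate. By (2), the point nearest to $S$ qualifies. By (3),
$$\Big|\sum_{k=1}^K i^k\,t^k\big(p_k(z)-p_k(S)\big)\Big|\le Ct^{K+1}\qquad(i=1,\dots,K).$$
The matrix $(i^k)$ is invertible, so $|p_k(z)-p_k(S)|\le Ct$ for all $k\le K$. By (4), $\|\hat z-\hat S\|\le Ct^{1/K}$. Take $t$ to be a sufficiently small constant multiple of $\eta^K$, and output $\hat z$. $\blacksquare$

### A.3 Proofs of Theorems 1 and 3

**Lemma 4.** *In the model of Section 2, suppose a finite list contains a rule with $R\le q+\eta$ and $U\ge U^*-\varepsilon$. Given estimates of $R$ and $U$ within $\eta$ for every listed rule, one can construct an $(\varepsilon+5L\eta/q)$-optimal rule.*

*Proof.* Among rules with estimated pass rate at most $q+2\eta$, choose $\delta$ with the highest estimated payoff. Then $R(\delta)\le q+3\eta$ and $U(\delta)\ge U^*-\varepsilon-2\eta$.

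For $t\in[0,1]$ and every real $c$, we have $cF(tc)\le cF(c)$. Thus (1) gives $R(t\delta)\le tR(\delta)$. With $t=q/(q+3\eta)$, the rule $t\delta$ meets the quota. By (2), it loses at most a further $3L\eta/q$. $\blacksquare$

**Proof of Theorem 1(a).** Draw $k=\lceil\log_3(3/\xi)\rceil$ independent seeds. With probability at least $1-\xi/3$, one of them makes the query algorithm correct for all valid answers.

Lemma 1 allows us to apply Lemma 3 to each seed, with error probability $\xi/(3k)$. This gives at most $k(3N^2/\tau)^{N^2}$ candidate rules. With probability at least $1-2\xi/3$, one of them is $\varepsilon$-optimal.

Use Theorem 2 and (2) to estimate $R$ and $U$ within $\eta=\varepsilon q/(5L)$ for every candidate, with total error probability $\xi/3$. Lemma 4 yields a $2\varepsilon$-optimal rule. Adding the trial counts gives the bound. $\blacksquare$

**Proof of Theorem 1(b).** This is the usual simulation of one-bit samples by queries (see Ben-David and Dichterman 1998). Add independent uniform variables $u_1,\dots,u_n$ on $[0,1]$ to the seed. A true run of the trial algorithm can be generated by declaring trial $i$ a pass when $u_i\le R(\delta_i)$.

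The query algorithm instead queries $\delta_i$, clips the answer to a vector $v\in[0,1]^N$, and declares a pass when $u_i\le R(v)$. Along the true run, the probability that some $u_i$ lies within $L\tau$ of $R(\delta_i)$ is at most $2L\tau n=1/6$. Outside this event, (2) and induction show that every sequence of valid answers reproduces the true run. The success probability is at least $5/6-1/6$. $\blacksquare$

**Proof of Theorem 3.** Apply Lemma 3 to $k$ seeds, as in the proof of Theorem 1(a). With probability at least $1-2\xi/3$, the union of the outputs is an $\varepsilon$-cover. It has at most $k\ell(3N^2/\tau)^{N^2}$ members.

Scan these members in order. Discard a rule if the test at level $\varepsilon$ accepts its difference from some rule already kept. If all tests are correct, every discarded rule is within $\varepsilon$ of a kept rule, so the kept rules form a $2\varepsilon$-cover. Their vectors $S$ are pairwise more than $\gamma(\varepsilon)$ apart, so there are at most $\lceil1/\gamma(\varepsilon)\rceil^N$ of them. Stop if this number is exceeded.

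The same number bounds the tests per scanned rule. Allotting these tests a total error probability of $\xi/3$ gives the stated count. $\blacksquare$

### A.4 Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** By Theorem 1, it suffices to give a query algorithm with $m$ and $1/\tau$ polynomial in $d$, $B$, and $1/\varepsilon$. We use gradient descent with queried gradients, as in Feldman et al. (2017).

*Step 1: Estimating the posterior.* Let $\beta$ be uniform and $s\sim G_\beta$. The posterior $p^*(s)$ of $\beta$ is the softmax of $(\langle b_j,T(s)\rangle)_j$. For a candidate parameter $b'$, let $p'(s)$ be the corresponding softmax. The loss $\mathbf E[-\log p'_\beta(s)]$ is convex in $b'$ and exceeds its minimum by $\mathbf E\,\mathrm{KL}(p^*\|p')$. Its gradient has Euclidean norm at most $2B$, and its coordinates are
$$\frac1N\sum_\beta\int\big(p'_j(s)-\mathbf 1\{j=\beta\}\big)\,T_i(s)\,dG_\beta(s).$$

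Truncating $T_i$ at $\pm B/\sqrt\tau$ changes each integral by at most $B\sqrt\tau$. After an affine rescaling into $[0,1]$, one query estimates the truncated integral within $2B\sqrt\tau$. So $dN^2$ queries give the gradient with Euclidean error at most $e=3B\sqrt{Nd\tau}$.

The parameter set $\{b':\|b'_j\|_2\le B\text{ for all }j\}$ has diameter $D=2B\sqrt N$. After $k$ steps of projected gradient descent, the average iterate has excess loss at most $D(2B+e)/\sqrt k+De$. This is at most $\eta^2/2$ for some $k$ and $1/\tau$ polynomial in $N,d,B,1/\eta$. By Pinsker's inequality, the resulting softmax $p$ satisfies $\mathbf E\|p-p^*\|_1\le\eta$.

*Step 2: Constructing a cover.* Note that $S_\beta(\delta)=N\,\mathbf E[\delta p^*_\beta]$. For $\|v\|_1=1$, let $\delta_v=\mathbf 1\{\langle v,p\rangle>0\}$. Every rule $\delta$ satisfies $(\delta-\delta_v)\langle v,p\rangle\le0$ pointwise. Hence
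$$\langle v,S(\delta)-S(\delta_v)\rangle\le N\eta.$$

Let $v$ range over an $\eta$-net, in the $\ell_1$ norm, of the $\ell_1$ unit sphere. For every $v'$ on that sphere, some $v$ in the net satisfies $\langle v',S(\delta)-S(\delta_v)\rangle\le(N+1)\eta$. By separation, $S(\delta)$ is within $(N+1)\eta$ of the convex hull of the vectors $S(\delta_v)$.

By Carathéodory's theorem, mixtures of $N+1$ of the rules $\delta_v$ attain every point of this hull. Rounding the mixture weights gives an $O(N\eta)$-cover with $(N/\eta)^{O(N^2)}$ members.

*Step 3: Selecting a rule.* Query every member of the cover with tolerance $\eta$. By (2) and Lemma 4, we obtain a $C\eta$-optimal rule, where $C$ depends only on $F,\kappa,q$. Take $\eta=\varepsilon/(2C)$ and apply Theorem 1(a). $\blacksquare$

**Proof of Proposition 1.** Let $\mathcal X=\{0,1\}$, with $G_\beta=\mathrm{Bernoulli}(\kappa_\beta)$ and $G'_\beta=\mathrm{Bernoulli}(1-\kappa_\beta)$. The query $\delta(s)=s$ distinguishes $G$ from $G'$.

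For any rule, put $\Delta=\delta(1)-\delta(0)$. All cutoffs equal $\Delta$ under $G$ and $-\Delta$ under $G'$. The probability of the signal $1$ is therefore $F(\Delta)$ under $G$, and $1-F(-\Delta)=F(\Delta)$ under $G'$. So the output of a trial algorithm has the same distribution in both cases. But $\varepsilon$-optimality requires $\Delta>0$ under $G$ and $\Delta<0$ under $G'$. $\blacksquare$

### A.5 Proof of Theorem 4

Both parts use the orthogonality of parity functions, as in Kearns (1998) and Blum et al. (1994).

**Lemma 5.** *Consider $J$ environments, where a trial of $\delta$ in environment $j$ yields an observation with law $P^j_\delta$. Suppose that there are reference laws $P^*_\delta$ with $\sum_j\mathrm{KL}(P^*_\delta\|P^j_\delta)\le D$ for every $\delta$. Suppose also that each possible output is correct in at most $J/4$ environments. Then success with probability $1/2$ in every environment requires $n\ge J/(8D)$ trials.*

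*Proof.* Run the algorithm on the reference laws. Its success probability, averaged over $j$, is at most $1/4$. By the chain rule, the divergence from this run to the run in environment $j$ averages at most $nD/J$. Pinsker's and Jensen's inequalities give $\frac12\le\frac14+\sqrt{nD/(2J)}$. $\blacksquare$

**Proof of part (a).** Let $\pi_0=F(0)$. For each of the $J=2^d-1$ nonconstant parities $\chi$, give $G_\beta$ the density $1+(\kappa_\beta-\pi_0)\chi$ relative to the uniform law. Under $G_{N-1}$, the parity $\chi$ has mean $1-\pi_0$ and every other nonconstant parity has mean zero. Hoeffding's inequality shows that $Cd$ labeled examples identify $\chi$.

Let $\Delta_\chi$ be the uniform average of $\delta\chi$. Then $S_\beta$ is affine in $\kappa_\beta$ with slope $\Delta_\chi$. Compliance is $F(\Delta_\chi)$, and the observed signal has density $1+t\chi$, where $t=F(\Delta_\chi)-\pi_0$. The decision adds no information to the signal.

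Take the uniform law as the reference. Since $|t|\le\max(\pi_0,1-\pi_0)<1$, the divergence is
$$-\tfrac12\log(1-t^2)\le C\Delta_\chi^2.$$
Bessel's inequality gives $\sum_\chi\Delta_\chi^2\le1$, so the divergences sum to at most $C$.

Optimal compliance is $F(1/2)$. With $\varepsilon_0=F(1/2)-F(1/4)$, an $\varepsilon_0$-optimal rule has $\Delta_\chi\ge1/4$. A given rule achieves this for at most $16\le J/4$ parities. Apply Lemma 5. $\blacksquare$

**Proof of part (b).** We hide the identity of a parity in a matrix that queries can read but that the population's response conceals. Constants depend only on $N$.

*Step 1: Populations.* Put
$$u=\mathbf 1/N,\qquad\Pi=I-\mathbf 1u^\top,\qquad M^\circ=\tfrac14I+\tfrac34\mathbf 1u^\top,\qquad p=\tbinom N2^{-1},\qquad\lambda=Np/128.$$
For a row-stochastic matrix $M$ near $M^\circ$, define
$$\pi=M^{-\top}u,\qquad H=\lambda M^{-\top}\Pi M^{-1}.$$
Since $M^{-1}\mathbf 1=\mathbf 1$, the coordinates of $\pi$ sum to one and $H\mathbf 1=0$. For $i\ne j$, set
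$$\alpha_{ij}=\frac12+\frac{\pi_i-\pi_j}{Np},\qquad\omega_{ij}=-\frac{H_{ij}}p.$$
At $M=M^\circ$ these equal $1/2$ and $1/8$. Fix a neighborhood of $M^\circ$ in which $\alpha_{ij}\in[3/8,5/8]$, $\omega_{ij}\in[1/16,1/4]$, and each entry of $M$ is within $1/(40N)$ of the corresponding entry of $M^\circ$.

Each individual draws a pair $\{i,j\}$ uniformly and finds all other behaviors prohibitively costly. The cost difference between $i$ and $j$ is uniform on an interval, chosen so that $i$ is selected with probability
$$\alpha_{ij}+\omega_{ij}(S_i-S_j)\in[1/8,7/8].$$
Summing over pairs, the vector of behavior shares is $\pi+HS$, and each share is at least $1/(4N)$. The pass rate is $R^M(S)=\pi^\top S+S^\top HS$. Hence
$$R^M(S)+R^M(\mathbf 1-S)-1=2p\sum_{i<j}\omega_{ij}(S_i-S_j)^2,$$
and the population is $1/(4N^2)$-responsive.

*Step 2: Signals.* The row-stochastic matrices have dimension $N(N-1)$. We can therefore choose $J\ge\tau^{-N(N-1)}/C$ matrices in the neighborhood, any two of which differ by more than $2\tau$ in some entry. Assign them distinct nonconstant parities $\chi_M$ on a sufficiently large cube.

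A signal is a pair $(y,x)$. Under behavior $\beta$, the coordinate $y\in\{0,\dots,N-1\}$ is drawn from row $\beta$ of $M$. Independently, $x$ is uniform on the cube if $\beta\ne0$, and has density $1+\chi_M$ if $\beta=0$. The $N$ queries $\mathbf 1\{y=j\}$ determine $M$, and hence $G$.

*Step 3: Trials reveal little.* For a rule $\delta$, write $\mathbf E_x$ for the uniform average and put
$$\bar\delta_y=\mathbf E_x\,\delta(y,x),\qquad v=u^\top\bar\delta,\qquad e_M=\sum_yM_{0y}\,\mathbf E_x[\delta(y,x)\chi_M(x)].$$
Then $S(\delta)$ equals $M\bar\delta$ with $e_M$ added to coordinate $0$. By Jensen's and Bessel's inequalities,
$$\sum_Me_M^2\le\sum_y\bar\delta_y(1-\bar\delta_y)\le Nv(1-v).\tag{6}$$

Use the reference pass rate
$$r_*=R^M(M\bar\delta)=u^\top\bar\delta+\lambda\bar\delta^\top\Pi\bar\delta,$$
which does not depend on $M$. The true pass rate $r_M$ satisfies $|r_M-r_*|\le C|e_M|$.

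Behavior $1$ has share at least $1/(4N)$. It passes with probability at least $v/2$ and fails with probability at least $(1-v)/2$. Thus $r_M(1-r_M)\ge v(1-v)/C$. The divergence from $\mathrm{Bernoulli}(r_*)$ to $\mathrm{Bernoulli}(r_M)$ is at most $(r_M-r_*)^2/(r_M(1-r_M))$. By (6), these divergences sum to at most $C$. If $v\in\{0,1\}$, they all vanish.

*Step 4: A cover must find the parity.* The rule $\mathbf 1\{\chi_M(x)=1\}$ has $S_0-S_1=1/2$. A $1/20$-cover must therefore contain a rule with $S_0-S_1\ge0.4$. Every rule has $(M\bar\delta)_0-(M\bar\delta)_1\le0.3$, so this rule has $e_M\ge0.1$.

By (6), a single rule achieves this for at most $25N$ matrices. Either $\ell>J/(100N)$, or each output is correct in at most $J/4$ environments and Lemma 5 gives $n\ge J/C$. In both cases $n+\ell\ge\tau^{-N(N-1)}/C$. $\blacksquare$
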